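\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{mainresult}{Main result}

\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\ba}{\mathbf a}
\newcommand{\bx}{\mathbf x}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Competing first-passage random walks in dimension two and higher:\\
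limit games, exact centrality, and Riesz equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of \(k\) players picks the starting vertex of a random walk and is paid
the expected number of vertices that this walk reaches first. Si solved the
two-player game on paths. We treat every dimension \(d\geq2\) and every fixed
\(k\geq2\), on grids of mesh \(1/N\) filling a connected Lipschitz union of
lattice cubes. The advantage that a start can confer has order
\(N^2/\log^2N\) for \(d=2\), order \(N\log N\) for \(d=3\), and order \(N\)
for \(d\geq4\). On that scale the payoffs converge uniformly to an explicit
potential game built from the Neumann Green function. For two players on the
cubic grid \(P_N^d\) with \(N\) sufficiently large, a strategy is exactly
optimal if and only if it uses only central vertices. For \(k\geq3\) and
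\(d\geq3\), the equilibria on this grid form a central cluster, with radius of
order \(N/\log N\) if \(d=3\) and \(N^{1/(d-2)}\) if \(d\geq4\). Their rescaled
limit points are equilibria of a game with quadratic confinement and Riesz
repulsion. Conversely, the energy minimizers of that game, which are regular
simplices when \(k\leq d+1\), give asymptotic equilibria on the grid. The key
cancellation is a resolvent identity, which also shows that all starts tie in
the two-player game on a finite connected walk-regular graph.
\end{abstract}

\tableofcontents

\section*{Introduction}
\addcontentsline{toc}{section}{Introduction}

Where should a randomly moving competitor begin, if each site belongs to
whoever finds it first? Si~\cite{si} turned this question into a location game
and answered it for two players on a path. The center is optimal there, and
the game converges to a race between reflected Brownian motions. Most
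territories, however, have more than one dimension, and many have more than
two competitors. This paper determines what the game becomes in that setting.

The one-dimensional picture does not carry over. Brownian motion misses points
when \(d\geq2\), so there is no Brownian race to converge to. A walk mixes long
before it finds a typical site, and every player receives a fraction
\(1/k+o(1)\) of the territory from any start. The first correction one would
try, the mean hitting time averaged over a stationary target, is also
independent of the start, by the random target lemma~\cite{aldousfill}. The
strategic content lies in what survives these cancellations.

Two effects survive. A walker that starts near the boundary revisits more
sites, and this draws the players inward. Walkers that start near each other
compete for the same sites, and this pushes them apart. The second effect
enters with the coefficient \(\frac12-\frac1k\), so it is absent for two
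players. For more players the balance between the two effects depends on the
dimension.

\subsection*{Related work and model distinctions}

The game, with its constant-speed convention, is due to Si~\cite{si}. Besides
the results on paths, that paper gives graphs, including a tree, without a
pure equilibrium. It also shows that its representation of the game by random
rankings fails for three walkers. We know of no earlier determination of the
payoffs or equilibria on grids of dimension at least two.

Painting by first arrival, without a choice of starts, goes back to Gomes
J\'unior, Lucena, da Silva, and Hilhorst~\cite{gomes}. Miller~\cite{miller}
found the variance of the painted volume on tori of dimension at least three,
and Chatterjee, Nabahi, and Terlov~\cite{chatterjee} count interfaces on a
cycle. Baccara~\cite{baccara} and Plaud, Krapivsky, Redner, and
B\'enichou~\cite{plaud} study fluctuations on infinite lattices. Both split a
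walker's territory into a range term and intersection terms, and our expansion
has the same flavor. Their quantities are random fluctuations. Ours is the
dependence of the mean on the starts in a bounded domain.

Several tools are borrowed. The spectral approach to almost exponential
hitting times is that of Aldous and Brown~\cite{aldousbrown}. Condamin,
B\'enichou, and Moreau~\cite{condamin} used Green functions and images for
mean hitting times near a reflecting wall. The regular part of the Neumann
Green function is known to govern the placement of a small
trap~\cite{kolokolnikov}. Here every site is a target, and that function
appears as the source of a Poisson equation. The link between walk-regularity
and symmetric mean hitting times is studied by
Georgakopoulos~\cite{georgakopoulos}.

Deterministic allocation behaves differently. In the nearest-facility game,
three firms in the plane have no pure equilibrium in the setting of
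Shaked~\cite{shaked}. Our limit games are potential games in the sense of
Monderer and Shapley~\cite{monderer}, and they have pure equilibria for every
\(k\).

\subsection*{Main results}

A \emph{polycube} is a connected Lipschitz domain \(\Omega\subset\R^d\) that is
the interior of a finite union of closed cells of a unit cubical tiling. Cut
\(N\Omega\) into unit cells, and let \(G_N\) be the nearest-neighbor graph on
their centers. The cube \((-\frac12,\frac12)^d\) gives the grid \(P_N^d\).
Write \(n\) for the number of vertices and \(U_i(\ba)\) for the expected
territory of player \(i\) under the starts \(\ba=(a_1,\dots,a_k)\). The
integers \(d,k\geq2\) are fixed, and
\[
s_N=\frac{N^2}{\log^2N}\quad(d=2),\qquad
s_N=N\log N\quad(d=3),\qquad
s_N=N\quad(d\geq4).
\]

\begin{mainresult}[Uniform limit game; Theorem~\ref{thm:limit}]
On every polycube, \((U_i(\ba)-n/k)/s_N-u_i(\ba/N)\to0\) uniformly in \(\ba\),
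where
\[
u_i(\bx)=\varphi(x_i)-\frac1k\sum_j\varphi(x_j)
-\frac12\sum_{j\neq i}\cK(x_i,x_j)+\frac1k\sum_{j<l}\cK(x_j,x_l).
\]
Let \(\cG\) be the Neumann Green function and \(\cR\) its regular part on the
diagonal. For \(d=2\),
\[
\varphi(x)=-4\pi^2\int_\Omega\cG(x,y)\cR(y)\,dy,\qquad
\cK(x,x')=4\pi^2\int_\Omega\cG(x,y)\cG(x',y)\,dy.
\]
For \(d\geq3\) we have \(\cK=0\) and
\(\varphi(x)=-\kappa\int_{\partial\Omega}\cG(x,y)\,dS(y)\), with an explicit
\(\kappa=\kappa(d)>0\). The limit is a nonzero potential game.
\end{mainresult}

\begin{mainresult}[Exact two-player equilibria; Theorem~\ref{thm:exact}]
Let \(k=2\) and \(N\geq N_0(d)\). On \(P_N^d\), a central start wins strictly
more than half of the vertices, in expectation, against any noncentral start.
Hence a mixed strategy is optimal if and only if it uses only central
vertices.
\end{mainresult}

\begin{mainresult}[Riesz equilibria; Theorem~\ref{thm:riesz}]
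Let \(d,k\geq3\). On \(P_N^d\) there is an explicit length \(\rho_N\), with
\[
\rho_N=\frac{k-2}{4(k-1)}\,\frac N{\log N}\quad(d=3),\qquad
\rho_N\asymp N^{1/(d-2)}\quad(d\geq4),
\]
such that all mixed Nash equilibria are supported within \(O(\rho_N)\) of the
center. After division by \(\rho_N\), their limit points are equilibria of the
game on \(\R^d\) with costs
\[
c_i(\bx)=\frac{|x_i|^2}2+\sum_{j\neq i}w(|x_i-x_j|),\qquad
w(r)=\begin{cases}-r,&d=3,\\-\log r,&d=4,\\ r^{4-d}/(d-4),&d\geq5.\end{cases}
\]
Every pure equilibrium of this \emph{Riesz game} is a limit of pure
approximate equilibria, with error negligible on the payoff scale of the
cluster.
\end{mainresult}

For example, three walkers in a three-dimensional cube are asymptotically in
equilibrium at the corners of a centered equilateral triangle of side
\(3N/(8\log N)\).

\subsection*{Proof architecture and scope}

\noindent\textbf{Expansion.}
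Section~\ref{sec:expansion} expands each race around the race between
stationary walkers. This produces a one-body term, a symmetric pair term, and
an antisymmetric pair term. The last can create cyclic preferences, and its
obvious bound is as large as the symmetric term.

\noindent\textbf{Cancellation.}
Section~\ref{sec:resolvent} writes the antisymmetric term as a frequency
integral that vanishes when the resolvent has constant diagonal.
Section~\ref{sec:limit} evaluates the other two terms.

\noindent\textbf{Exact centrality.}
Uniform convergence cannot compare the center with its neighbor.
Section~\ref{sec:regularity} applies the Laplacian twice to the frequency
integral, where the singular terms cancel. Section~\ref{sec:exact} deduces
convergence of second differences and then the exact classification.

\noindent\textbf{Clusters.}
Section~\ref{sec:riesz} balances the one-body term against the symmetric pair
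term. When \(d\geq5\), a separate inequality excludes players at bounded
distance from each other.

No step is computer assisted. We do not estimate \(N_0(d)\). For \(k\geq3\) we
do not assert that the finite game has an exact pure equilibrium, and we do not
list all equilibria of the Riesz game.

\section{Model, normalization, and heat-kernel estimates}\label{sec:model}

Let \(G\) be a finite connected graph with vertex set \(V\) and
\(n=|V|\geq2\). Put
\[
m(x)=\deg x,\quad M=\sum_xm(x),\quad\nu=\frac mM,\quad
\Delta f(x)=\sum_{y\sim x}\bigl(f(y)-f(x)\bigr),\quad H=-\frac1m\Delta.
\]
The players run independent walks with generator \(-H\), so each walk jumps at
rate one. Let \(\tau_z\) be the hitting time of \(z\). Ties occur only at time
zero. To break them uniformly, we replace a hitting time equal to zero by an
independent uniform variable on \((-1,0)\) whenever hitting times are compared.
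Then \(U_i(\ba)\) is the sum over \(z\) of the probability that player \(i\)
arrives first.

For \(k=2\), put \(A(a,b)=U_1(a,b)-n/2=-A(b,a)\). A distribution \(\mu\) is
\emph{optimal} if \(\sum_a\mu(a)A(a,b)\geq0\) for all \(b\). For general \(k\),
a profile of independent mixed strategies is an
\emph{\(\epsilon\)-equilibrium} if every vertex used by a player earns within
\(\epsilon\) of that player's best response. The case \(\epsilon=0\) is that
of mixed Nash equilibria, which always exist.

Define the symmetric kernels
\[
p_t(x,y)=\frac{\Pr_x(X_t=y)}{m(y)},\qquad q_t=p_t-\frac1M,\qquad
g_\lambda=\int_0^\infty e^{-\lambda t}q_t\,dt,\qquad
r_\lambda=\frac1{M\lambda}+g_\lambda
\]
for \(\Re\lambda\geq0\), with \(\lambda\neq0\) in the last one, and write
\(g=g_0\). Thus \(r_\lambda\) is the kernel of \((H+\lambda)^{-1}\) on
\(\ell^2(m)\). We use the standard identities~\cite{aldousfill}
\begin{gather}
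\sum_zm(z)q_t(a,z)=0,\qquad-\Delta g(\cdot,z)=\mathbf 1_z-\nu,
\label{eq:mean}\\
\E_ae^{-\lambda\tau_z}=\frac{r_\lambda(a,z)}{r_\lambda(z,z)},\qquad
\E_a\tau_z=M\bigl(g(z,z)-g(a,z)\bigr),\qquad\E_\nu\tau_z=Mg(z,z).
\label{eq:hit}
\end{gather}
Let \(p^\infty_t\) be the corresponding heat kernel on \(\Z^d\). For
\(d\geq3\), let \(\gamma=\int_0^\infty p_t^\infty\,dt\) and
\(\gamma_0=\gamma(0)\). Then \(-\Delta\gamma=\mathbf 1_0\) and
\(\gamma(x)\sim|x|^{2-d}/((d-2)|S^{d-1}|)\); see~\cite{lawlerlimic}.

\subsection{Uniform bounds on polycubes}

Unless stated otherwise, \(G=G_N\) and \(N\) is large. Constants may depend on
\(\Omega\), on \(k\), and on any displayed order of differentiation or decay.

Graph distance is comparable to Euclidean distance, and a ball of radius
\(1\leq r\leq N\) has volume of order \(r^d\). Such a ball lies in a
face-connected union of boundedly many lattice boxes in \(G_N\) with sides of
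order \(r\). So the scale-invariant Poincar\'e inequality holds uniformly in
\(N\), and the spectral gap is at least \(cN^{-2}\). By Delmotte's
theorem~\cite{delmotte}, volume doubling and the Poincar\'e inequality imply
two-sided Gaussian bounds and parabolic H\"older continuity, with uniform
constants. The theorem applies because our walk is the lazy walk run at rate
two. In particular,
\begin{equation}\label{eq:heat}
|q_t(x,y)|\leq\frac{Ce^{-ct/N^2}}{(1+t+|x-y|^2)^{d/2}}\quad(t\geq0),\qquad
p_t(x,x)\geq\frac c{(1+t)^{d/2}}\quad(t\leq N^2).
\end{equation}
Also, for each \(t_0>0\), the functions \(N^dp_{N^2t}(Nx,Ny)\) with
\(t\geq t_0\) are equicontinuous in \((x,y)\).

Set \(\Gamma(r)=\log(e+N/(1+r))\) if \(d=2\), and \(\Gamma(r)=(1+r)^{2-d}\) if
\(d\geq3\). Let \(\delta(z)\) be the distance from \(z\) to
\(\partial(N\Omega)\). Suppressing the target \(z\), we write
\[
L=\Gamma(0),\qquad\Gamma_a=\Gamma(|a-z|),\qquad
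\Gamma_\partial=\Gamma(\delta(z)),\qquad h_a=\frac{\Gamma_a}L,\qquad
\eta=\frac{N^2}{ML}.
\]
Here \(\eta\to0\) compares the mixing time with the hitting time, and
\(c\eta\leq h_a\leq1\). By \eqref{eq:heat} and \(q_t(z,z)\geq0\),
\begin{equation}\label{eq:moments}
\int_0^\infty t^j|q_t(a,z)|\,dt\leq CN^{2j}\Gamma_a,\qquad
t|q_t(a,z)|\leq C\Gamma_a,\qquad g(z,z)\asymp L.
\end{equation}
The sum of \(\Gamma_a\) over the vertices in a hyperplane orthogonal to an axis
is \(O(N)\). Summing over the layers parallel to each boundary face gives
\begin{equation}\label{eq:sums}
\sum_z\Gamma_a\leq CN^2,\qquad\sum_z\Gamma_a\Gamma_\partial\leq CL^2s_N.
\end{equation}
Finally, put \(\Lambda_p=\max_a\sum_zh_a^p\). The orders of these sums are
\begin{equation}\label{eq:Lambda}
\begin{array}{c|cccc}
&d=2&d=3&d=4&d\geq5\\\hline
\Lambda_2&N^2/L^2&N&\log N&1\\
\Lambda_3&N^2/L^3&\log N&1&1
\end{array}
\end{equation}

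\subsection{Green functions}

Fix reference vertices \(o=o_N\) such that \(o/N\) converges to a point of
\(\Omega\). The Neumann Green function is defined weakly by
\(-\Delta_x\cG(x,y)=\delta_y-1/|\Omega|\), zero normal derivative, and zero
mean. For \(d=2\), the Robin function is
\(\cR(y)=\lim_{x\to y}\bigl(\cG(x,y)+\frac1{2\pi}\log|x-y|\bigr)\).

\begin{lemma}\label{lem:green}
\begin{enumerate}[label=(\alph*)]
\item For \(\Re\lambda\geq0\), we have
\(|g_\lambda(z,z)-g_\lambda(o,o)|\leq C\Gamma_\partial\). If \(d\geq3\), then
also \(|g(z,z)-\gamma_0|\leq C\Gamma_\partial\).
\item The function \(\cG\) is continuous off the diagonal of
\(\overline\Omega\times\overline\Omega\). For each \(\theta>0\),
\(N^{d-2}g(a,z)-\cG(a/N,z/N)\to0\) uniformly on \(|a-z|\geq\theta N\).
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The walk from \(z\) agrees with the walk on \(\Z^d\) until it has moved a
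distance \(\delta(z)/2\). The strong Markov property and \eqref{eq:heat} give
\(|q_t(z,z)-p_t^\infty(0)|\leq C(1+\delta(z))^{-d}\) for
\(t\leq(1+\delta(z))^2\). The same bound holds for \(q_t(o,o)\) on this time
interval. Integrate it, and use \eqref{eq:heat} for the remaining times.

(b) On \(|a-z|\geq\theta N\), the times outside \([t_0N^2,N^2/t_0]\) contribute
uniformly little to \(N^{d-2}g(a,z)\) when \(t_0\) is small. So the rescaled
kernels are equicontinuous off the diagonal, and they are uniformly integrable
by \eqref{eq:moments}. To identify a subsequential limit, take
\(f\in C(\overline\Omega)\) and put \(v_N=N^{-2}\sum_zg(\cdot,z)f(z/N)\). These
functions are bounded, and by \eqref{eq:mean} their Dirichlet energy is
\(O(N^{d-2})\). Their rescaled limit \(v\) therefore lies in \(H^1(\Omega)\),
and it has mean zero. Summation by parts gives
\(\int\nabla v\cdot\nabla\psi=\int(f-\bar f)\psi\) for
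\(\psi\in C^\infty(\R^d)\), where \(\bar f\) is the average of \(f\). Such
\(\psi\) are dense in \(H^1(\Omega)\), so \(v=\int\cG(\cdot,y)f(y)\,dy\).
\end{proof}

The degree differs from \(2d\) only where \(\Gamma_\partial\asymp L\). Hence
part (a) gives
\begin{equation}\label{eq:recip}
\left|\frac1{g(z,z)^j}-\frac{m(z)}{2d\,g(o,o)^j}\right|
\leq\frac{C\Gamma_\partial}{L^{j+1}},\qquad j=1,2.
\end{equation}

\section{Single-target races and the second-order payoff expansion}
\label{sec:expansion}

Fix a target \(z\). Let \(F_a\) and \(F\) be the distribution functions of its
tie-broken hitting time from \(a\) and from \(\nu\). They are continuous. Put
\[
S=1-F,\qquad D_a=F_a-F,\qquad
\varepsilon_a=\frac{g(a,z)}{g(z,z)}=O(h_a),\qquad\beta=\frac{\Lambda_2}M.
\]
Note that \(c\eta^2\leq\beta\leq C\eta\). In this section \(\|\cdot\|\) is the
total variation norm.

\begin{lemma}[Hitting-time profile]\label{lem:profile}
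There is a rate \(\lambda=\lambda(z)\) with \(\lambda Mg(z,z)=1+O(\beta)\) such
that, if \(F^0\) is the exponential distribution function of that rate,
\begin{gather}
\|dF-dF^0\|\leq C\beta,\qquad\|dD_a\|\leq Ch_a,\label{eq:tv}\\
|D_a(t)-\varepsilon_ae^{-\lambda t}|
\leq Ch_a\min\Bigl\{1,\eta+\frac\eta{\lambda t}\Bigr\}\qquad(t>0),
\label{eq:profile}\\
\int D_aS^{k-2}\,dF=\frac{\varepsilon_a}k
-\frac{k-1}{kMg(z,z)^2}\int_0^\infty tq_t(a,z)\,dt+O(\beta h_a).
\label{eq:first}
\end{gather}
\end{lemma}

\begin{proof}
Let \(\lambda=\lambda_0\leq\lambda_1\leq\cdots\) be the eigenvalues of \(H\)
killed at \(z\). Under \(\Pr_\nu\), the time \(\tau_z\) is a mixture of
exponentials with these rates. The weights \(\alpha_j\) are the squared
coefficients of the constant function \(1\) in an orthonormal eigenbasis of
\(\ell^2(V\setminus\{z\},\nu)\). We count the atom \(\nu(z)\) at zero as one
more term, of infinite rate. Put \(\zeta_j=1/(\lambda_j\E_\nu\tau_z)\). Since
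\(\varepsilon_a=1-\E_a\tau_z/\E_\nu\tau_z\), Parseval's identity gives
\[
\sum_j\alpha_j(1-\zeta_j)^2=\sum_a\nu(a)\varepsilon_a^2\leq C\beta,
\qquad\text{while}\qquad\sum_j\alpha_j\zeta_j=1.
\]
By interlacing, \(\lambda_1\) is at least the spectral gap, so
\(\zeta_j\leq C\eta\leq1/2\) for \(j\neq0\). Therefore
\(1-\alpha_0\leq C\beta\) and \(\zeta_0=1+O(\beta)\). On \([0,\infty)\) we thus
have \(F=\alpha_0F^0+(1-\alpha_0)F^1\), where \(F^1\) has an atom at zero and a
density at most \(1/t\). This proves the first bound in \eqref{eq:tv}.

For the second bound, note that
\[
{\Pr}_x(\tau_z\leq N^2)\leq
\frac{\int_0^{2N^2}p_t(x,z)\,dt}{\int_0^{N^2}p_t(z,z)\,dt}\leq Ch_x,
\qquad{\Pr}_\nu(\tau_z\leq N^2)\leq C\eta.
\]
Let \(\tau^{(j)}\) be the first visit to \(z\) from time \(jN^2\) on. Under the
signed measure \(\Pr_a-\Pr_\nu\), the laws of \(\tau^{(j)}\) and
\(\tau^{(j+1)}\) differ in norm by at most
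\[
2\sum_xm(x)|q_{jN^2}(a,x)|\,{\Pr}_x(\tau_z\leq N^2).
\]
This is \(O(h_a)\) for \(j=0\) and \(O(\eta e^{-cj})\) for \(j\geq1\). The
signed law of \(\tau^{(j)}\) tends to zero in norm, so summing over \(j\)
completes \eqref{eq:tv}.

Comparison of Laplace transforms, using \eqref{eq:hit}, shows that
\[
D_a(t)=M\int_{[0,t]}q_{t-s}(a,z)\,{\Pr}_\nu(\tau_z\in ds)\qquad(t\geq0).
\]
Write accordingly \(D_a=\alpha_0D^0+(1-\alpha_0)D^1\), where
\(D^0(t)=M\lambda\int_0^tq_u(a,z)e^{-\lambda(t-u)}du\). From
\eqref{eq:moments}, splitting the convolution at \(t/2\) for the last bound, we
get
\[
|D^0|\leq Ch_a,\qquad\int_0^\infty|D^1|\,\lambda\,dt\leq Ch_a,\qquad
|D^1(t)|\leq\frac{Ch_a}{\lambda t}.
\]
Moreover,
\[
\left|\int_0^tq_ue^{-\lambda(t-u)}du-e^{-\lambda t}g(a,z)\right|
\leq\int_0^t\lambda u|q_u|\,du+\int_t^\infty|q_u|\,du
\leq CN^2\Gamma_a\Bigl(\lambda+\frac1t\Bigr).
\]
Since \(\lambda N^2\asymp\eta\), these bounds and \eqref{eq:tv} prove
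\eqref{eq:profile}. They also show that, up to \(O(\beta h_a)\), the left side
of \eqref{eq:first} equals
\[
\int_0^\infty D^0(t)\,\lambda e^{-(k-1)\lambda t}\,dt
=\frac{M\lambda}k\int_0^\infty q_u(a,z)e^{-(k-1)\lambda u}\,du.
\]
Expand the exponential to first order. The remainder is \(O(\eta^2h_a)\), and
\eqref{eq:first} follows.
\end{proof}

Define the one-body term, the symmetric pair term, and the \emph{cyclic term}
by
\[
\Phi(a)=\sum_z\varepsilon_a,\qquad K(a,b)=\sum_z\varepsilon_a\varepsilon_b,
\qquad\Theta(a,b)=\sum_z\int D_a\,dD_b=-\Theta(b,a).
\]
Let \(U_i^\nu(\ba)\) be the payoff of player \(i\) when \(a_i\) is replaced by
a stationary start. It does not depend on \(a_i\). Put
\(\eta'=\eta\log(1/\eta)\) and
\begin{equation}\label{eq:J}
J_i(\ba)=\sum_z\int\Bigl[S^{k-1}-\prod_{j\neq i}(S-D_{a_j})\Bigr]dD_{a_i}.
\end{equation}

\begin{proposition}[Payoff expansion]\label{prop:expansion}
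Uniformly in \(\ba\), with \(j\) and \(l\) ranging over the opponents of \(i\),
\begin{align}
U_i&=U_i^\nu+\frac{k-1}k\Phi(a_i)-J_i+O(\eta s_N),\label{eq:U}\\
J_i&=\sum_j\Bigl[\frac{k-2}{2k}K(a_i,a_j)-\Theta(a_i,a_j)\Bigr]
+O\Bigl(\eta'\Lambda_2+\sum_{j<l}\sum_zh_{a_i}h_{a_j}h_{a_l}\Bigr),
\label{eq:Jexp}\\
U_i^\nu&=\frac nk-\frac1k\sum_j\Phi(a_j)+\frac1k\sum_{j<l}K(a_j,a_l)
+O(\eta s_N+\eta'\Lambda_2+\Lambda_3).\label{eq:Unu}
\end{align}
\end{proposition}

\begin{proof}
We expand \(U_i=\sum_z\int\prod_j(S-D_{a_j})\,d(F+D_{a_i})\) in powers of the
\(D\)'s. The constant term is \(n/k\). By \eqref{eq:tv}, the terms of degree at
least three are covered by the stated errors.

For the linear terms, \(\int S^{k-1}dD_a=(k-1)\int D_aS^{k-2}dF\). Sum
\eqref{eq:first} over \(z\). By \eqref{eq:mean}, we may subtract any constant
multiple of \(m(z)\) from the factor \(g(z,z)^{-2}\). Then \eqref{eq:recip} and
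\eqref{eq:sums} bound the sum of the second terms by
\(CN^2M^{-1}L^{-3}\sum_z\Gamma_a\Gamma_\partial\leq C\eta s_N\). Also
\(\beta\sum_zh_a\leq C\eta\Lambda_2\leq C\eta s_N\). Thus
\[
\sum_z\int D_aS^{k-2}\,dF=\frac{\Phi(a)}k+O(\eta s_N),
\]
which proves \eqref{eq:U}.

For the quadratic terms, put \(S^0=1-F^0\). By \eqref{eq:profile},
\(\int|D_a-\varepsilon_aS^0|\,dF^0\leq C\eta'h_a\). For \(k\geq3\) it follows
that \(\int S^{k-3}D_aD_b\,dF=\varepsilon_a\varepsilon_b/k+O(\eta'h_ah_b)\),
and \eqref{eq:Unu} is proved.

Finally let \(\chi=1-(S^0)^{k-2}\). It vanishes for \(t\leq0\) and is at most
\(C\min(1,\lambda t)\) for \(t>0\), so
\(\chi|D_b-\varepsilon_bS^0|\leq C\eta h_b\). Up to \(O(\eta'h_ah_b)\) at each
step,
\[
\int(1-S^{k-2})D_b\,dD_a
=\varepsilon_b\int\chi S^0\,dD_a
=-\varepsilon_b\int D_a\,d(\chi S^0)
=-\varepsilon_a\varepsilon_b\int S^0\,d(\chi S^0).
\]
The last integral is \(\int_0^1(1-s^{k-2})s\,ds=\frac12-\frac1k\). Together
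with \(\int D_b\,dD_a=-\int D_a\,dD_b\), this gives \eqref{eq:Jexp}.
\end{proof}

\section{A resolvent identity and cancellation of the cyclic term}
\label{sec:resolvent}

For \(\omega>0\), define
\[
W_\omega(z)=\frac1{m(z)|r_{\ii\omega}(z,z)|^2}
-\frac1{m(o)|r_{\ii\omega}(o,o)|^2}.
\]

\begin{proposition}[Resolvent identity]\label{prop:identity}
On every finite connected graph, with any reference vertex \(o\),
\begin{align}
A(a,b)&=\frac1\pi\int_0^\infty\sum_zm(z)W_\omega(z)
\Im\bigl[r_{\ii\omega}(a,z)\overline{r_{\ii\omega}(b,z)}\bigr]
\frac{d\omega}\omega,\label{eq:Afourier}\\
\Theta(a,b)&=\frac1\pi\int_0^\infty\sum_zm(z)W_\omega(z)
\Im\bigl[g_{\ii\omega}(a,z)\overline{g_{\ii\omega}(b,z)}\bigr]
\frac{d\omega}\omega.\label{eq:Tfourier}
\end{align}
\end{proposition}

\begin{proof}
We have \(2A(a,b)=\sum_z\iint\operatorname{sgn}(t-s)\,dF_a(s)\,dF_b(t)\). The
same formula with \(D\) in place of \(F\) gives \(2\Theta(a,b)\). Neither is
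affected by undoing the tie-breaking. As in the inversion formula of
Gil-Pelaez~\cite{gilpelaez}, insert
\(\operatorname{sgn}u=\frac2\pi\int_0^\infty\sin(\omega u)\,d\omega/\omega\),
whose partial integrals are uniformly bounded. By \eqref{eq:hit}, the Laplace
transforms of \(dF_a\) and \(dD_a\) at \(\ii\omega\) are
\(r_{\ii\omega}(a,z)/r_{\ii\omega}(z,z)\) and
\(g_{\ii\omega}(a,z)/r_{\ii\omega}(z,z)\). This gives both formulas with only
the first term of \(W_\omega\).

The second term of \(W_\omega\) is constant in \(z\), and it contributes
nothing. Indeed,
\(\sum_zm(z)r_{\ii\omega}(a,z)r_{-\ii\omega}(z,b)\) is the kernel of
\((H^2+\omega^2)^{-1}\), which is real. With \(g\) in place of \(r\), we get
the same kernel minus \(1/(M\omega^2)\).
\end{proof}

A graph is \emph{walk-regular} if the number of closed walks of each length is
the same at every vertex. Vertex-transitive graphs and distance-regular graphs
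are examples.

\begin{corollary}
On a finite connected walk-regular graph, \(A(a,b)=0\) for all \(a,b\).
\end{corollary}

\begin{proof}
Both \(m(z)\) and \(r_{\ii\omega}(z,z)\) are independent of \(z\), so
\(W_\omega=0\).
\end{proof}

Return to \(G_N\), and put
\[
\xi=1+\omega N^2,\qquad L_\omega=L+\frac1{M\omega}.
\]
For an eigenvalue \(\mu\geq0\) of \(H\), the real part minus the imaginary part
of \(1/(\mu+\ii\omega)\) is at least \(1/(\mu+\omega)\). If \(\mu>0\), then
\(1/(\mu+\omega)\geq c/(\xi\mu)\) by the gap estimate. So the spectral theorem
gives
\begin{equation}\label{eq:lower}
\sqrt2\,|r_{\ii\omega}(z,z)|\geq r_\omega(z,z)\geq cL_\omega/\xi.
\end{equation}
Lemma~\ref{lem:green}(a), used as in \eqref{eq:recip}, and the bound
\(|\Im g_{\ii\omega}(a,z)|\leq C\omega N^2\Gamma_a\) from \eqref{eq:moments}
now yield
\begin{equation}\label{eq:crude}
|W_\omega(z)|\leq\frac{C\xi^3\Gamma_\partial}{L^3},\qquad
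\bigl|\Im[g_{\ii\omega}(a,z)\overline{g_{\ii\omega}(b,z)}]\bigr|
\leq C\omega N^2\Gamma_a\Gamma_b.
\end{equation}

\begin{lemma}\label{lem:cyclic}
On every polycube, \(\max_{a,b}|\Theta(a,b)|=o(s_N)\).
\end{lemma}

\begin{proof}
For \(d\geq3\), \eqref{eq:tv} gives \(|\Theta|\leq C\Lambda_2=o(s_N)\). Let
\(d=2\) and fix \(R>1\). By \eqref{eq:crude}, the frequencies
\(\omega\leq R/N^2\) contribute at most
\(C_RL^{-3}\sum_z\Gamma_a\Gamma_b\Gamma_\partial\leq C_RN^2/L^3\) to
\eqref{eq:Tfourier}.

For larger \(\omega\), \eqref{eq:heat} gives
\(r_\omega(z,z)\geq c\log(1+1/\omega)\), so
\(|W_\omega|\leq C/\log^2(1+1/\omega)\). The spectral theorem and
\eqref{eq:heat} also give
\[
\|g_{\ii\omega}(a,\cdot)\|_{\ell^2(m)}^2
\leq2\int_0^\infty te^{-\omega t}q_t(a,a)\,dt\leq\frac C\omega.
\]
By Cauchy--Schwarz, the range \(R/N^2\leq\omega\leq1\) contributes at most
\[
C\int_{R/N^2}^1\frac{d\omega}{\omega^2\log^2(1+1/\omega)}
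\leq\frac{Cs_N}R+CN.
\]
The spectrum of \(H\) lies in \([0,2]\). So for \(\omega\geq1\) the real and
imaginary parts of \(g_{\ii\omega}(a,\cdot)\) have norms \(O(\omega^{-2})\) and
\(O(\omega^{-1})\), and this range contributes \(O(1)\). Let \(N\to\infty\) and
then \(R\to\infty\).
\end{proof}

\section{Uniform limit game on polycubes}\label{sec:limit}

For \(d\geq3\) and \(j\geq0\), put
\[
\kappa_j=\frac{2d-\mathbf 1_{\{j=0\}}}{2d\,\gamma_0}
-\frac1{\gamma_0+\gamma((2j+1)e_1)},\qquad
\kappa=\begin{cases}1/(8\pi\gamma_0^2),&d=3,\\
\sum_{j\geq0}\kappa_j,&d\geq4.\end{cases}
\]
For \(d=3\) we have \(\kappa_j\sim\kappa/j\), and for \(d\geq4\) the series
converges. Clearly \(\kappa_j>0\) for \(j\geq1\). Since
\(\gamma(e_1)=\gamma_0-1/(2d)\), the inequality \(\kappa_0\geq0\) is equivalent
to \(2d\gamma_0\geq(2d-1)/(2d-2)\). The two sides are the expected numbers of
visits to the start on \(\Z^d\) and on the \(2d\)-regular tree. The tree covers
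\(\Z^d\), so the inequality holds, and \(\kappa>0\).

\begin{theorem}[Uniform limit game]\label{thm:limit}
Let \(\Omega\subset\R^d\) be a polycube, let \(d,k\geq2\), and define
\(\varphi,\cK,u_i\) as in the introduction. These functions are continuous up
to the boundary, the \(u_i\) are not identically zero, and
\begin{equation}\label{eq:limit}
\max_{\ba\in V^k}
\left|\frac{U_i(\ba)-n/k}{s_N}-u_i\Bigl(\frac{\ba}N\Bigr)\right|
\longrightarrow0.
\end{equation}
The limit game on \(\overline\Omega\) has the exact potential
\[
\mathcal P(\bx)=\frac{k-1}k\sum_j\varphi(x_j)
-\frac{k-2}{2k}\sum_{j<l}\cK(x_j,x_l).
\]
Consequently \(G_N\) has pure \(o(s_N)\)-equilibria. If \(k=2\) or \(d\geq3\),
every \(o(s_N)\)-equilibrium is supported within distance \(o(N)\) of
\(N\operatorname{argmax}\varphi\).
\end{theorem}

\begin{proof}
All errors in Proposition~\ref{prop:expansion} are \(o(s_N)\), by
\eqref{eq:Lambda}. So is \(\Theta\), by Lemma~\ref{lem:cyclic}. For
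\eqref{eq:limit} it remains to find the uniform limits of \(\Phi/s_N\) and
\(K/s_N\).

\emph{The plane.}
Let \(\mathfrak a\) be the potential kernel of \(\Z^2\), normalized by
\(\Delta\mathfrak a=\mathbf 1_0\) and \(\mathfrak a(0)=0\). It satisfies
\(\mathfrak a(x)=\frac1{2\pi}\log|x|+c_0+o(1)\)~\cite{lawlerlimic}. Suppose
that \(z/N\to y\in\Omega\). The function
\(g(\cdot,z)+\mathfrak a(\cdot-z)\) has Laplacian \(O(N^{-2})\) in a ball of
radius \(\theta N\) about \(z\). Lemma~\ref{lem:green}(b) determines its values
on the boundary of that ball. The maximum principle, followed by
\(\theta\to0\), gives
\[
g(z,z)=\frac1{2\pi}\log N+c_0+\cR(y)+o(1).
\]
By \eqref{eq:mean},
\[
\Phi(a)=\sum_zg(a,z)\left[\frac1{g(z,z)}-\frac{m(z)}{4g(o,o)}\right].
\]
The bracket, multiplied by \(\log^2N\), tends to
\(-4\pi^2(\cR(y)-\cR(y_o))\), where \(y_o=\lim o/N\). It is then bounded by
\(C\Gamma_\partial\), by \eqref{eq:recip}. All the dominating functions are
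logarithmic, so their products are uniformly integrable, uniformly in the
starts. Since \(\cG\) has mean zero, \(\Phi/s_N\to\varphi\) uniformly. The same
argument gives \(K/s_N\to\cK\) and the continuity of both limits.

\emph{Higher dimensions.}
Here \(|K|\leq C\Lambda_2=o(s_N)\). A vertex \(z\) lies in one of the cubes of
side \(N\) that make up \(N\Omega\). For each coordinate, take the distance
from \(z\) to the nearer of the two corresponding faces of that cube. Let
\(\delta'(z)\) be the second smallest of these \(d\) numbers. For a face
\(f\subset\partial\Omega\) of the unit tiling, let \(f_j\) be the set of
vertices whose nearest face is \(Nf\), at distance \(j+\frac12\). Ties are
broken arbitrarily.

Within distance \(\delta'(z)-1\) of \(z\), the graph agrees with a half-space
if \(z\) lies in some \(f_j\), and with \(\Z^d\) otherwise. The Green function
of the half-space is \(\gamma(\cdot-z)+\gamma(\cdot-z^*)\), where \(z^*\) is
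the mirror image of \(z\). In either case, the difference between
\(g(\cdot,z)\) and the model Green function has Laplacian \(O(N^{-d})\) within
distance \(\delta'/2\) of \(z\). It is \(O((\delta')^{2-d})\) at that distance,
and the mean exit time is \(O((\delta')^2)\). Hence the difference at \(z\) is
\(O((\delta')^{2-d})\), and
\[
\frac1{g(z,z)}-\frac{m(z)}{2d\gamma_0}
=-\sum_{f,j}\kappa_j\mathbf 1_{\{z\in f_j\}}+O\bigl(\delta'(z)^{2-d}\bigr).
\]
This is trivially true when \(\delta'\) is bounded.

The number \(\delta'(z)\) is comparable to the distance from \(z\) to a union
of boundedly many planes of codimension two. Summing first along such a plane,
we bound \(\sum_z\Gamma_a(\delta')^{2-d}\) by boundedly many sums of the form
\[
C\sum_{y\in\Z^2,\ |y|\leq CN}(1+|y|)^{2-d}
\log\Bigl(e+\frac N{1+|y-y'|}\Bigr).
\]
These are \(O(N)\) for \(d=3\) and \(O(\log^2N)\) for \(d\geq4\), uniformly in
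\(y'\). So by \eqref{eq:mean},
\[
\Phi(a)=-\sum_f\sum_{j\leq N/2}\kappa_j\sum_{z\in f_j}g(a,z)+o(s_N).
\]
The quantities \(N^{-1}\sum_{z\in f_j}g(a,z)\) are bounded, and the targets
within \(\theta N\) of \(a\) contribute \(O(\theta)\) to them. By
Lemma~\ref{lem:green}(b), they approach the continuous function
\(\int_f\cG(a/N,y)\,dS(y)\), uniformly in \(a\), as \(N\to\infty\) and
\(j/N\to0\). For each small \(\theta>0\),
\[
\frac N{s_N}\sum_{j\leq\theta N}\kappa_j\to\kappa,\qquad
\frac N{s_N}\sum_{\theta N<j\leq N/2}\kappa_j\to0.
\]
Thus \(\Phi/s_N\to\varphi\) uniformly, and \eqref{eq:limit} is proved.

\emph{Strategic consequences.}
The difference \(u_i-\mathcal P\) does not involve \(x_i\), so \(\mathcal P\)
is an exact potential. It is not constant. Indeed, for \(d\geq3\),
\(\Delta\varphi=-\kappa|\partial\Omega|/|\Omega|\neq0\). For \(d=k=2\),
\(\Delta\varphi=4\pi^2(\cR-\overline{\cR})\), where \(\overline{\cR}\) is the
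average of \(\cR\), and reflection shows that \(\cR\) is unbounded near a side.
For \(d=2\) and \(k\geq3\), use \(\cK(x,x)+\cK(y,y)-2\cK(x,y)>0\) for
\(x\neq y\).

A maximizer of \(\mathcal P\) is a pure equilibrium of the limit game. By
\eqref{eq:limit}, its lattice approximations are \(o(s_N)\)-equilibria. If
\(k=2\) or \(d\geq3\), then \(u_i\) depends on \(x_i\) only through
\(\frac{k-1}k\varphi(x_i)\), which gives the last assertion.
\end{proof}

\begin{lemma}[The cube]\label{lem:cube}
Let \(\Omega=(-\frac12,\frac12)^d\). Then \(0\) is the unique maximizer of
\(\varphi\) on \(\overline\Omega\), and the Hessian of \(\varphi\) at \(0\) is a
negative multiple of the identity. For \(d\geq3\),
\(\varphi(x)=\varphi(0)-\kappa|x|^2\).
\end{lemma}

\begin{proof}
For \(d\geq3\), both \(\int_{\partial\Omega}\cG(x,y)\,dS(y)\) and \(|x|^2\)
have Laplacian \(2d\) and normal derivative one. So they differ by a constant.

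Let \(d=2\). The diagonal of the Neumann heat kernel of
\((-\frac12,\frac12)\) is \(k_t(s)=\vartheta_t(0)+\vartheta_t(1-2|s|)\). Here
\(\vartheta_t\) is the heat kernel of \(\R/2\Z\), which decreases strictly on
\([0,1]\). Therefore
\[
\cR(y)-\cR(0)=\int_0^\infty\bigl(k_t(y_1)k_t(y_2)-k_t(0)^2\bigr)dt
\]
is a strictly increasing function of each of \(|y_1|\) and \(|y_2|\). For
reflected Brownian motion \(B\) with generator \(\Delta\),
\[
\varphi(0)-\varphi(x)
=4\pi^2\int_0^\infty\bigl(\E_x\cR(B_t)-\E_0\cR(B_t)\bigr)dt.
\]
The absolute values of the coordinates of \(B\) are independent reflected
motions on \([0,\frac12]\). Coupling them monotonically shows that the integral
is positive for \(x\neq0\). The function \(\varphi\) is smooth in \(\Omega\),
and by symmetry its Hessian at \(0\) is scalar. Its trace is
\(4\pi^2(\cR(0)-\overline{\cR})<0\).
\end{proof}

\section{Interior regularity of the payoff on the cube}\label{sec:regularity}

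From now on \(G=P_N^d\), with vertex set
\(\{-\frac{N-1}2,\dots,\frac{N-1}2\}^d\). The \emph{central} vertices are those
nearest to the origin. There is one for odd \(N\), and there are \(2^d\) for
even \(N\). We take \(o\) to be central and put
\(Q_s=\{z\in V:|z|_\infty\leq sN\}\). The symbol \(\nabla^j\) denotes any
\(j\)-fold nearest-neighbor difference.

\subsection{Lattice interior estimates}

We use the standard interior estimate for the lattice heat equation. If
\(\partial_tu=\Delta u/(2d)\) on a ball \(B(x,R)\subset\Z^d\) during
\([t-R^2,t]\), and \(R\) is large, then
\begin{equation}\label{eq:caloric}
|\partial_t^l\nabla^ju_t(x)|\leq CR^{-j-2l}\sup|u|.
\end{equation}
As in the continuum, it follows by iterating the local energy inequality,
since differences of solutions are solutions, and applying the Sobolev
inequality. A solution that vanishes on the ball at time zero may be extended
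by zero to negative times.

\begin{lemma}\label{lem:elliptic}
With supremum norms over \(B(x,R)\subset\Z^d\), and \(R\) large,
\[
|\nabla f(x)|\leq C\bigl(R^{-1}\|f\|+R\|\Delta f\|\bigr),\qquad
|\nabla^3f(x)|\leq C\bigl(R^{-3}\|f\|+R\|\Delta^2f\|\bigr).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:caloric} and the Gaussian upper bound, the kernel of
\(P_t=e^{t\Delta}\) satisfies
\(|\nabla^jP_t(y)|\leq C(1+t+|y|^2)^{-(d+j)/2}\). Set \(f=0\) outside the ball,
put \(T=R^2\), and apply \(\nabla^3\) at \(x\) to
\[
f=P_Tf-T\Delta P_Tf+\int_0^TtP_t\Delta^2f\,dt.
\]
The first two terms give \(O(R^{-3}\|f\|)\). Split \(\Delta^2f\) by a smooth
cutoff that equals one on \(B(x,R/4)\) and vanishes outside \(B(x,R/2)\). The
inner part gives at most
\(C\|\Delta^2f\|\int_0^Tt^{-1/2}dt\leq CR\|\Delta^2f\|\). After summation by
parts, the outer part gives at most
\(CR^{-7}\|f\|\int_0^Tt\,dt\leq CR^{-3}\|f\|\). The first inequality follows in
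the same way from \(f=P_Tf-\int_0^TP_t\Delta f\,dt\).
\end{proof}

Put \(v_t(x,y)=q_t(x,y)-\mathbf 1_{\{t\leq N^2\}}\,p_t^\infty(x-y)\).

\begin{lemma}\label{lem:bulk}
For \(x,y\in Q_{1/3}\) and \(t\neq N^2\), with differences in either variable,
\begin{equation}\label{eq:v}
|\partial_t^l\nabla^jv_t(x,y)|\leq CN^{-d-j-2l}e^{-ct/N^2}.
\end{equation}
For every fixed \(p\),
\begin{align}
|\nabla^jW_\omega(z)|&\leq CN^{2-d-j}L_\omega^{-3}\xi^{-p}
&&(z\in Q_{1/4},\ j=0,1,2),\label{eq:Wbulk}\\
|r_{\ii\omega}(a,z)|&\leq CN^{2-d}\xi^{-p}
&&(a\in Q_{1/8},\ z\notin Q_{1/4},\ \omega\geq N^{-2}).\label{eq:far}
\end{align}
Also \(|\Delta^2\Phi|\leq CN^{-d}L^{-2}\) on \(Q_{1/8}\).
\end{lemma}

\begin{proof}
For \(y\in Q_{3/8}\), the function \(p_t(x,y)-p_t^\infty(x-y)\) solves the heat
equation in \(x\in Q_{7/16}\) with zero initial data. Its boundary values are
\(O(N^{-d})\), so it is \(O(N^{-d})\) throughout. Apply \eqref{eq:caloric} in
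\(x\) and then in \(y\) to get \eqref{eq:v} for \(t<N^2\). For \(t>N^2\), apply
it directly to \(q_t\), using \eqref{eq:heat}.

For \(j\geq1\), the differences of \(z\mapsto q_t(z,z)\) equal those of
\(z\mapsto v_t(z,z)\). They are smooth in \(t\) and obey \eqref{eq:v}. Their
time derivatives of any fixed order vanish at \(t=0\). Repeated integration by
parts gives
\begin{equation}\label{eq:diag}
|\nabla^j_z\,g_{\ii\omega}(z,z)|\leq CN^{2-d-j}\xi^{-p}
\qquad(j\geq1,\ \omega\geq0,\ z\in Q_{0.3}).
\end{equation}
The product rule and \eqref{eq:lower} now give \eqref{eq:Wbulk} for \(j=1,2\).
The case \(j=0\) follows from \(W_\omega(o)=0\). By \eqref{eq:mean},
\(-\Delta\Phi(b)\) equals \(1/g(b,b)\) plus a constant on \(Q_{1/4}\). So
\eqref{eq:diag} at \(\omega=0\) bounds \(\Delta^2\Phi\).

In the situation of \eqref{eq:far}, \(p_t(\cdot,z)\) solves the heat equation
on \(B(a,N/16)\) with zero initial data. By \eqref{eq:caloric} and
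\eqref{eq:heat}, \(|\partial_t^lp_t(a,z)|\leq CN^{-d-2l}e^{-ct/N^2}\) for
\(l\geq1\). Now use
\(r_{\ii\omega}=(\ii\omega)^{-l}\int_0^\infty
e^{-\ii\omega t}\partial_t^lp_t\,dt\).
\end{proof}

\subsection{A biharmonic bound}

\begin{proposition}\label{prop:biharmonic}
For \(a,b\in Q_{1/8}\), we have \(|\Delta_b^2A(a,b)|\leq CN^{-d}L^{-2}\). If
\(d\geq3\), then also \(|\Theta(a,b)|\leq C\eta s_N\).
\end{proposition}

\begin{proof}
Fix \(a\) and \(\omega\). Abbreviate \(W=W_\omega\),
\(r_a=r_{\ii\omega}(a,\cdot)\), and \(g_a=g_{\ii\omega}(a,\cdot)\). Write
\(r_a=X-\ii\omega Y\), where \(Y\) is the kernel of \((H^2+\omega^2)^{-1}\)
with pole \(a\), and \(X=HY\). Put \(Z=(H-\ii\omega)^{-1}(Wr_a)\). Then
\eqref{eq:Afourier} reads
\(\pi A(a,b)=\int_0^\infty\Im Z(b)\,d\omega/\omega\). Since
\(H^2Z=H(Wr_a)+\ii\omega Wr_a-\omega^2Z\),
\[
\omega^{-1}\Im H^2Z=WHY-H(WY)-\omega\Im Z.
\]
The terms in which \(H\) falls entirely on \(Y\) cancel. At \(b\), the right
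side equals
\begin{equation}\label{eq:three}
-Y(b)\,HW(b)
+\frac1{2d}\sum_{y\sim b}\bigl(W(y)-W(b)\bigr)\bigl(Y(y)-Y(b)\bigr)
-\omega\Im Z(b).
\end{equation}
We show that each of these three terms has absolute integral
\(O(N^{-d}L^{-2})\) in \(\omega\).

By \eqref{eq:moments}, \(|X|\leq CL\) and \(|Y-1/(M\omega^2)|\leq CN^2L\).
Lemma~\ref{lem:elliptic} then gives \(|\nabla Y|\leq CNL\) near \(b\). The
first two terms are now controlled by \eqref{eq:Wbulk} and the integrals
\[
\int_0^\infty\frac{d\omega}{M\omega^2L_\omega^3}=\frac1{2L^2},\qquad
\int_0^\infty\frac{d\omega}{\xi^2}=\frac1{N^2}.
\]
For the third term, \(\Im Z(b)=\sum_zmW\Im[r_a\overline{r_b}]\), and
\begin{equation}\label{eq:split}
\Im[r_a\overline{r_b}]=\Im[g_a\overline{g_b}]
+\frac{\Re r_a-\Re r_b}{M\omega}.
\end{equation}
Because \(\Re r_a=\Re g_a\) and \(1/M\leq CN^{-2}\min(\Gamma_a,\Gamma_b)\), this
and \eqref{eq:crude} give
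\(\omega|\Im[r_a\overline{r_b}]|\leq CN^{-2}\xi\Gamma_a\Gamma_b\). By
\eqref{eq:Wbulk} and \(\sum_z\Gamma_a\Gamma_b\leq CN^2\), the targets in
\(Q_{1/4}\) contribute \(O(N^{-d}L^{-3})\) to the integral. For the other
targets, the last bound and \eqref{eq:far} give
\(\omega|\Im[r_a\overline{r_b}]|\leq CN^{2-2d}\xi^{-5}\), while
\(|W|\leq C\xi^3/L^2\). There are at most \(N^d\) of them, so they contribute
\(O(N^{-d}L^{-2})\). Since \(H=-\Delta/(2d)\) near \(b\), the first assertion
follows.

Now let \(d\geq3\). For every target,
\[
\omega^{-1}\bigl|W\Im[g_a\overline{g_b}]\bigr|
\leq CN^2\xi^{-2}\Gamma_a\Gamma_b\Gamma_\partial.
\]
For \(\omega\leq N^{-2}\) this is \eqref{eq:crude}. For larger \(\omega\),
combine \eqref{eq:crude} with \eqref{eq:Wbulk} inside \(Q_{1/4}\), and with
\eqref{eq:far} and \eqref{eq:split} outside. Finally,
\(\Gamma_\partial\leq C\eta\) inside \(Q_{1/4}\), and \(\Gamma_b\leq C\eta\)
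outside. So
\begin{equation}\label{eq:triple}
\sum_z\Gamma_a\Gamma_b\Gamma_\partial\leq C\eta(\Lambda_2+s_N)\leq C\eta s_N,
\end{equation}
and \eqref{eq:Tfourier} gives the bound on \(\Theta\).
\end{proof}

\section{Exact two-player equilibria on large grids}\label{sec:exact}

By Lemma~\ref{lem:cube}, the Hessian of \(\varphi\) at \(0\) is
\(-2\kappa_*I\) for some \(\kappa_*>0\), and \(\kappa_*=\kappa\) when
\(d\geq3\).

\begin{lemma}[Quadratic profile down to the lattice scale]\label{lem:quadratic}
As \(N\to\infty\) and \(|b|/N\to0\),
\[
\Phi(o)-\Phi(b)=(\kappa_*+o(1))\,s_N\frac{|b|^2-|o|^2}{N^2},\qquad
2A(o,b)=(\kappa_*+o(1))\,s_N\frac{|b|^2-|o|^2}{N^2}.
\]
\end{lemma}

\begin{proof}
Let \(f_N(b)\) be either left side divided by \(s_N\). By
Section~\ref{sec:limit}, \(f_N(b)-\varphi(0)+\varphi(b/N)\to0\) uniformly. In
every dimension \(N^{-d}L^{-2}\leq Cs_NN^{-4}\). So Lemma~\ref{lem:bulk},
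Proposition~\ref{prop:biharmonic}, and Lemma~\ref{lem:elliptic} give
\(|\nabla^3f_N|\leq CN^{-3}\) on \(Q_{1/16}\).

Consequently a second difference of \(f_N\) is within \(C\theta N^{-2}\) of the
corresponding second difference quotient with step \(\lfloor\theta N\rfloor\).
Uniform convergence determines the latter. Letting \(\theta\to0\), we see that
\(N^2\nabla^2f_N\) converges uniformly on \(Q_{1/32}\) to the corresponding
second derivative of \(-\varphi\). Hence
\[
e_N(b)=f_N(b)-\kappa_*\frac{|b|^2-|o|^2}{N^2}
\]
has second differences \(o(N^{-2})\) on any centered cube of side \(o(N)\).

The function \(e_N\) vanishes at all central vertices, since any two of them
are exchanged by a product of coordinate reflections. If \(N\) is even, one
first difference at \(o\) therefore vanishes in each coordinate. If \(N\) is
odd, then \(e_N\) is even, so its first differences at \(o\) are, up to sign,
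halves of second differences. In both cases
\(e_N(b)=o(N^{-2})\,|b-o|^2\). For noncentral \(b\) we have
\(|b|^2-|o|^2\geq1\), and so \(|b-o|^2\leq C(|b|^2-|o|^2)\).
\end{proof}

\begin{theorem}[Exact grid equilibria]\label{thm:exact}
For each \(d\geq2\) there are \(N_0\) and \(c>0\) such that, for \(N\geq N_0\),
every central vertex \(o\) and every vertex \(b\) of \(P_N^d\) satisfy
\[
A(o,b)\geq c\,s_N\frac{|b|^2-|o|^2}{N^2}.
\]
For such \(N\), a strategy in the two-player game is optimal if and only if it
is supported on the central vertices. The Nash equilibria are the pairs of such
strategies.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:quadratic} gives the inequality for \(|b|\leq\theta N\), with
some fixed \(\theta>0\). Theorem~\ref{thm:limit} and Lemma~\ref{lem:cube} give
it for the remaining \(b\). So every distribution on the central vertices is
optimal. Any other distribution has negative payoff against \(o\). In a
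symmetric zero-sum game, the equilibria are the pairs of optimal strategies.
\end{proof}

\section{Three or more players: central clusters and the Riesz game}
\label{sec:riesz}

Let \(d,k\geq3\). Recall \(w\) and the costs \(c_i\) from the introduction, with
\(w(0)=+\infty\) for \(d\geq4\). In all cases \(w'(r)=-r^{3-d}\), and
\(w(|\cdot|)\) is locally integrable and superharmonic on \(\R^d\). Define the
length \(\rho=\rho_N\) and the payoff unit \(\sigma_N\) by
\[
B=\frac1{2(d-2)|S^{d-1}|\gamma_0^2},\qquad
\rho^{d-2}=\frac{(k-2)BN^2}{4(k-1)\kappa s_N},\qquad
\sigma_N=\frac{k-2}{2k}B\rho^{4-d}.
\]
These choices make \(\frac{k-1}k\kappa s_N\rho^2/N^2=\sigma_N/2\). For \(d=3\)
we have \(B=\kappa\), which gives the formula for \(\rho_N\) in the
introduction.

\begin{theorem}[Riesz limit of equilibria]\label{thm:riesz}
Consider the \(k\)-player game on \(P_N^d\), with \(d,k\geq3\) fixed.
\begin{enumerate}[label=(\alph*)]
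\item Every sequence of \(o(\sigma_N)\)-equilibria, and in particular every
sequence of mixed Nash equilibria, is eventually supported in
\(\{|a|\leq C\rho_N\}\), where \(C=C(d,k)\). After division by \(\rho_N\),
every weak limit point is a mixed Nash equilibrium of the Riesz game.
\item If \(\bx\) is a pure Nash equilibrium of the Riesz game and
\(\ba^N/\rho_N\to\bx\), then \(\ba^N\) is a pure \(o(\sigma_N)\)-equilibrium.
\end{enumerate}
\end{theorem}

A profile with all players at one point is not an equilibrium of the Riesz
game. So the clusters in (a) do not collapse, and \(\rho_N\) is their true
scale.

\subsection{The pair interaction}

\begin{lemma}\label{lem:pair}
There are constants \(K_N\), of size \(O(N^{4-d})\) when \(d\geq5\), such that
for \(a,b\in Q_{1/8}\) and \(r=1+|a-b|\),
\[
K(a,b)=K_N+Bw(r)+O\bigl(r^{3-d}+N^{2-d}(|a|^2+|b|^2)+\eta s_N\bigr).
\]
\end{lemma}

\begin{proof}
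By Lemma~\ref{lem:green}(a) and \eqref{eq:triple}, replacing \(g(z,z)^{-2}\) by
\(m(z)/(2d\gamma_0^2)\) changes \(K\) by \(O(\eta s_N)\). The semigroup property
gives, with \(T=N^2/(2d)\) and \(P_s=e^{s\Delta}\) on \(\Z^d\),
\[
\sum_z\frac{m(z)}{2d}g(a,z)g(b,z)=\frac1{2d}\int_0^\infty tq_t(a,b)\,dt
=\int_0^TsP_s(a-b)\,ds+\frac1{2d}\int_0^\infty tv_t(a,b)\,dt.
\]
By \eqref{eq:v}, the last term is \(O(N^{4-d})\) and has second differences
\(O(N^{2-d})\). It is invariant under \((a,b)\mapsto(-a,-b)\). So it is constant
up to \(O(N^{2-d}(1+|a|^2+|b|^2))\).

The local central limit theorem~\cite{lawlerlimic} approximates \(P_s\) by the
Gaussian kernel with error \(O(s^{-1-d/2})\). Use it for \(s\geq r^{2-1/d}\).
For smaller \(s\) and \(a\neq b\), both kernels contribute less than any power
of \(1/r\). The total error in the first integral is \(O(r^{3-d})\). For the
Gaussian kernel,
\[
\frac d{du}\int_0^T\frac{se^{-u^2/4s}}{(4\pi s)^{d/2}}\,ds
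=-\frac u2\left(\frac{u^{2-d}}{(d-2)|S^{d-1}|}+O(N^{2-d})\right).
\]
So this integral is a constant plus \(\gamma_0^2Bw(u)+O(u^2N^{2-d})\). For
\(d\geq5\), taking \(u=N\) shows that the constant is \(O(N^{4-d})\). Replacing
\(w(|a-b|)\) by \(w(r)\) costs \(O(r^{3-d})\). The case \(a=b\) follows from
that of neighbors, because \(|\nabla P_s|\leq C(1+s)^{-1-d/2}\) at the origin,
by symmetry.
\end{proof}

When \(d\geq5\) and players are at bounded distance from each other, the higher
terms of the expansion are as large as the pair term. The next lemma shows that
the full interaction is still repulsive.

\begin{lemma}[Contact is costly]\label{lem:contact}
Let \(d\geq5\) and \(k\geq3\). If \(\ba^N\in Q_{1/8}^k\) and
\(\min_{j\neq i}|a_i^N-a_j^N|\) is bounded, then
\(\liminf_NJ_i(\ba^N)>0\).
\end{lemma}

\begin{proof}
Pass to a subsequence along which \(a_j-a_i\) is constant for the opponents in
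a nonempty set \(\cJ\), and diverges for the others. The function \(h_a\) is
square summable on \(\Z^d\). So by \eqref{eq:tv}, deleting \(D_{a_j}\) from
\eqref{eq:J} for the opponents outside \(\cJ\) changes \(J_i\) by \(o(1)\).
After that, dominated convergence lets us take the limit at each fixed
\(z-a_i\).

Let \(T_j\in(-1,\infty]\) be the tie-broken hitting times of \(z\) for
independent walks on \(\Z^d\). By \eqref{eq:v},
\(\varepsilon_{a_j}\to\Pr(T_j<\infty)\) for \(j\in\cJ\cup\{i\}\). On bounded
time intervals, the hitting law from \(a_j\) converges to that of \(T_j\). By
Lemma~\ref{lem:profile},
\(\Pr_{a_j}(\lambda\tau_z>t)\to\Pr(T_j=\infty)e^{-t}\) for \(t>0\). For a
stationary walker, \(\lambda\tau_z\) is asymptotically exponential. In the
limit, therefore, the least finite \(T_j\) wins the race. If there is none, each
of the \(k\) players wins with probability \(1/k\).

Put \(T=\min_{j\in\cJ}T_j\), \(e=\Pr(T_i<\infty)\), and \(e'=\Pr(T<\infty)\).
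The summand in \eqref{eq:J} is a signed sum of four race probabilities, and it
tends to
\[
\Bigl(e+\frac{1-e}k\Bigr)-\frac1k
-\Bigl(\Pr(T_i<T)+\frac{(1-e)(1-e')}k\Bigr)+\frac{1-e'}k
=\Pr(T<T_i<\infty)-\frac{ee'}k.
\]
Hence \(J_i\to((k-1)I_--I_+)/k\), where
\[
I_-=\sum_z\Pr(T<T_i<\infty)>0,\qquad I_+=\sum_z\Pr(T_i<T<\infty).
\]
The reflection \(z\mapsto a_i+a_j-z\) exchanges the starts of players \(i\) and
\(j\). Therefore
\[
I_+\leq\sum_{j\in\cJ}\sum_z\Pr(T_i<T_j<\infty)
=\sum_{j\in\cJ}\sum_z\Pr(T_j<T_i<\infty)\leq|\cJ|\,I_-.
\]
If \(|\cJ|\geq2\), the first inequality is strict, because two opponents can
both arrive after player \(i\). If \(|\cJ|=1\), then \(|\cJ|<k-1\). In both
cases \(I_+<(k-1)I_-\).
\end{proof}

\subsection{Convergence of costs and equilibria}

Consider any sequence of profiles with \(\max_j|a_j|=o(N)\). Put
\[
\bx=\ba/\rho,\qquad R=1+\max_j|x_j|,\qquad r=1+\min_{j\neq i}|a_i-a_j|.
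\]

\begin{lemma}\label{lem:cost}
There are constants \(b_N\) such that the costs
\(C_i(\ba)=(b_N+U_i^\nu(\ba)-U_i(\ba))/\sigma_N\) satisfy, along every such
sequence,
\begin{equation}\label{eq:cost}
C_i(\ba)=\frac{|x_i|^2}2+\sum_{j\neq i}w\Bigl(|x_i-x_j|+\frac1\rho\Bigr)
+O(\rho^{d-4}r^{3-d})+o(R^2).
\end{equation}
Moreover, for every fixed \(\ell\geq0\),
\begin{equation}\label{eq:costlower}
C_i(\ba)\geq\frac{|x_i|^2}2+\sum_{j\neq i}\min\{w(|x_i-x_j|),\ell\}-o(R^2).
\end{equation}
\end{lemma}

\begin{proof}
Insert Lemmas~\ref{lem:quadratic} and~\ref{lem:pair} and the bound on
\(\Theta\) from Proposition~\ref{prop:biharmonic} into \eqref{eq:U} and
\eqref{eq:Jexp}. Both \(\eta s_N\) and \(\eta'\Lambda_2\) are \(o(\sigma_N)\),
and \(N^{2-d}\rho^2R^2=o(\sigma_NR^2)\). It remains to bound the triple sum in
\eqref{eq:Jexp}.

For \(d=3\) it is \(O(\log N)=o(\sigma_N)\). For \(d\geq4\), every target is at
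distance at least \((r-1)/2\) from \(a_i\) or from \(a_j\). The restriction of
\(h_a\) to such targets has \(\ell^d\) norm \(O(r^{3-d})\). The product of the
other two factors is bounded in \(\ell^{d/(d-1)}\). By H\"older's inequality
the triple sum is \(O(r^{3-d})\), and \eqref{eq:cost} follows. For \(d\geq5\) we
have \(K_N=o(\sigma_N)\), so we may take \(b_N=\frac{k-1}k\Phi(o)\). Then also
\begin{equation}\label{eq:costJ}
C_i(\ba)=\frac{|x_i|^2}2+\frac{J_i(\ba)}{\sigma_N}+o(R^2).
\end{equation}

We prove \eqref{eq:costlower} along subsequences. The function
\(\min(w,\ell)\) is Lipschitz, so the shift by \(1/\rho\) is harmless. If
\(d=3\), or if \(r/\rho\) stays away from zero, the first error in
\eqref{eq:cost} is \(o(1)\). Otherwise the nearest opponent contributes
\(w(r/\rho)\to\infty\). The first error is then \(O(1)\) for \(d=4\), and
\(O(w(r/\rho)/r)\) for \(d\geq5\). This leaves only the case of \(d\geq5\) and
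bounded \(r\). There \(\sigma_N\to0\), so Lemma~\ref{lem:contact} gives
\(J_i/\sigma_N\to\infty\) in \eqref{eq:costJ}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:riesz}]
Since \(U_i^\nu\) does not depend on \(a_i\), maximizing \(U_i\) is the same as
minimizing \(C_i\). Lemma~\ref{lem:cost} holds along every admissible sequence,
so it holds uniformly on any centered ball of radius \(o(N)\).

(a) By Theorem~\ref{thm:limit} and Lemma~\ref{lem:cube}, all supports lie
within \(o(N)\) of the origin. Let \(R_N-1\) be the largest value of
\(|a|/\rho\) on the union of the supports. Let \(C_i^*\) be the least expected
cost that player \(i\) can obtain against the given opponents.

Fix \(y\in\R^d\) and \(\theta>0\). Let player \(i\) choose uniformly among the
vertices of \(B(\rho y,\rho\theta)\). The average of \(\rho^{d-4}r^{3-d}\) is
then \(O_\theta(1/\rho)\), wherever the opponents are. Let \(c_i^{y,\theta}\) be
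the average of \(c_i\) over \(x_i\in B(y,\theta)\). It is a continuous function
of the opponents' positions, and it is bounded above. Averaging
\eqref{eq:cost} gives
\begin{equation}\label{eq:value}
C_i^*\leq\E\,c_i^{y,\theta}+o(R_N^2).
\end{equation}
Take the player whose support attains \(R_N-1\), and apply
\eqref{eq:costlower} with \(\ell=0\) at that vertex. Since \(w(u)\geq-u\), we
obtain from \eqref{eq:value}, with \(y=0\) and \(\theta=1\),
\[
\tfrac12(R_N-1)^2-2kR_N\leq C+o(R_N^2).
\]
Hence \(\limsup R_N\leq C(d,k)\).

Let \((\mu_1,\dots,\mu_k)\) be a weak limit along a subsequence, and let
\(\mu_{-i}\) be the product of the opponents' measures. Each
\(x\in\operatorname{supp}\mu_i\) is a limit of rescaled support vertices. Apply
\eqref{eq:costlower} at those vertices, and let \(\ell\to\infty\) by monotone
convergence. With \eqref{eq:value}, this gives
\[
\int c_i(x,\cdot)\,d\mu_{-i}\leq\liminf C_i^*
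\leq\int c_i^{y,\theta}\,d\mu_{-i}
\leq\int c_i(y,\cdot)\,d\mu_{-i}+\frac{\theta^2}2.
\]
The last step uses the superharmonicity of \(w(|\cdot|)\). Since \(y\) and
\(\theta\) are arbitrary, \(x\) is a best response.

(b) For \(d\geq4\) the points of \(\bx\) are distinct, because equilibrium
costs are finite. So in every dimension \eqref{eq:cost} gives
\(C_i(\ba^N)\to c_i(\bx)\). Let \(a'_N\) be a best response of player \(i\). By
Theorem~\ref{thm:limit} and Lemma~\ref{lem:cube}, \(|a'_N|=o(N)\). By
\eqref{eq:costlower}, \(a'_N/\rho\) is then bounded. Along a subsequence with
\(a'_N/\rho\to y\), \eqref{eq:costlower} shows that the lower limit of its cost
is at least \(c_i(y,\bx_{-i})\geq c_i(\bx)\). Thus no deviation gains more than
\(o(\sigma_N)\).
\end{proof}

\begin{corollary}[Regular simplices]
The energy
\(\mathcal E(\bx)=\frac12\sum_i|x_i|^2+\sum_{i<j}w(|x_i-x_j|)\) attains its
minimum, and lattice approximations of \(\rho_N\) times any minimizer are pure
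\(o(\sigma_N)\)-equilibria on \(P_N^d\). If \(3\leq k\leq d+1\), the minimizers
are exactly the regular simplices with barycenter \(0\) and edge length
\(k^{1/(d-2)}\).
\end{corollary}

\begin{proof}
The energy is lower semicontinuous and coercive, and it is a potential for the
costs \(c_i\). Its minimizers are therefore pure equilibria, and
Theorem~\ref{thm:riesz}(b) applies. If \(\bar x\) is the barycenter, then
\[
\mathcal E(\bx)=\frac k2|\bar x|^2
+\sum_{i<j}\left(\frac{|x_i-x_j|^2}{2k}+w(|x_i-x_j|)\right).
\]
Each summand is minimized only at the distance \(k^{1/(d-2)}\). For
\(k\leq d+1\), all pairs can be at that distance at once.
\end{proof}

\end{document}
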